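\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PosSLP}{\textnormal{\textsf{PosSLP}}}
\newcommand{\Win}{\textnormal{\textsf{Winner}}}
\newcommand{\PT}{\mathrm{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Who Won? A Bit-Complexity Dichotomy for the\\ Single Transferable Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single transferable vote (STV) is regarded as a multiwinner rule that is
easy to compute once ties are broken, since its standard count takes
polynomially many arithmetic operations. With fractional transfers, however,
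the numbers can double in length whenever a seat is filled, so this argument
does not give a polynomial-time algorithm. We determine the complexity of the
exact rule. Under the weighted inclusive Gregory method, deciding whether a
candidate wins is polynomial-time equivalent to \PosSLP, the problem of finding
the sign of an integer given by an arithmetic circuit. This holds for every
quota between Droop and Hare, for complete rankings, and also when each ballot
names at most two candidates and the count has no ties. The same hardness holds
for Meek's method and for the Enestr\"om--Phragm\'en rule. A polynomial-time
algorithm for any of them would solve the sum-of-square-roots problem and
derandomize polynomial identity testing. Unconditionally, a rounded Gregory
count for $k$ seats can need $2^{\Omega(k)}$ decimal places to find the exact
winners, which is tight up to the constant in the exponent. Warren's method,
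the piecewise-linear counterpart of Meek's, behaves differently: we count it
exactly in polynomial time.
\end{abstract}

\section{Introduction}

The single transferable vote fills $k$ seats from ranked ballots. A candidate
whose tally $T$ reaches a quota $q$ is elected, and the surplus $T-q$ passes to
the next preferences of her supporters. If nobody reaches the quota, the
weakest candidate is eliminated. In the standard fractional version, the
\emph{weighted inclusive Gregory method}, the value of each supporting ballot
is multiplied by $1-q/T$. Scottish local elections use this method, and local
STV elections in New Zealand use a refinement due to Meek. See \cite{Tideman}
for the history and \cite{Blom,Heitzmann,Micha} for recent work on these rules.

With a fixed tie-breaking order, finding the winners is usually treated as
easy: there is at most one round per candidate, and a Gregory round takes a few
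arithmetic operations per ballot. But $T$ is a sum of ballot values, and it
enters the denominators of the new values. The fractions can therefore reach a
length exponential in $k$. Election laws avoid this by rounding, which defines
a different rule. Long fractions do not by themselves make the exact rule hard,
because its output is only a list of names, and there might be a way to find
that list without writing the fractions down. So the first algorithmic question
about the rule has remained unanswered:
\begin{quote}
\emph{Can the winners of an STV election with exact fractional transfers be
found in polynomial time?}
\end{quote}

We answer it using an idea from the theory of neural networks. Doron-Arad and
Mossel \cite{DM} showed that any fixed nonlinear polynomial activation yields a
multiplication gadget, so that a deep network can evaluate an arbitrary
arithmetic circuit, even after the circuit is rescaled to keep all values
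small. As a result backpropagation, which is efficient at unit cost, is hard in
the bit model, whereas it stays efficient for piecewise-linear activations. We
show that an STV count is a deep network whose activation is the transfer value
$1-q/T$, and that the classical transfer methods split along the same line.

\subsection{Main Results}

Let \Win{} be the problem of deciding whether a given candidate obtains a seat.
Ballots are listed one by one and start with value $1$, so the input contains
no large numbers. The problem \PosSLP{} asks whether a circuit over
$\{+,-,\times\}$ with input $1$ computes a positive integer. It captures
polynomial time with exact unit-cost arithmetic \cite{ABKM}, and it is not
known to lie in the polynomial hierarchy.

\begin{theorem}\label{thm:main}
For the Gregory method with any quota $n/(k+1)\le q\le n/k+1$, where $n$ is the
number of ballots, \Win{} is \PosSLP-hard under many-one reductions and belongs
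to $\PT^{\PosSLP}$. Hardness holds for every tie-breaking order, in each of the
following cases:
\begin{enumerate}
\item[(i)] every ballot names at most two candidates and the count has no ties;
\item[(ii)] every ballot ranks all candidates.
\end{enumerate}
In case (ii), \Win{} is also \PosSLP-hard for Meek's method.
\end{theorem}

Two names per ballot is the least possible, since otherwise nothing is
transferred. Known properties of \PosSLP{} give the following consequences.

\begin{corollary}\label{cor:main}
Consider the Gregory method or Meek's method. If $\Win\in\PT$, then the
sum-of-square-roots problem and identity testing for integer arithmetic
circuits are in $\PT$. If $\Win\in\mathrm{BPP}$ and the constructive univariate
radical conjecture holds, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

Our next result needs no complexity assumption. It concerns counts that
truncate ballot values to $b$ decimal places, as the Scottish rules do with
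$b=5$. The \emph{margin} of a count is the smallest gap that decides one of its
rounds.

\begin{theorem}\label{thm:round}
Consider the Gregory method, and let $\nu$ be the denominator of $q$.
\begin{enumerate}
\item[(i)] If the exact count has margin $\mu>0$, then the $b$-digit count
makes the same decisions whenever $10^b>kn/\mu$. Moreover
$\mu\ge(n\nu)^{-2^k}$.
\item[(ii)] For every $s\ge1$ there are two elections of positive margin, with
$12s+16$ seats, $O(s)$ candidates and $O(s^2)$ ballots, such that for every
$b\le2^s$ the $b$-digit count returns the wrong winners in at least one of them.
\end{enumerate}
\end{theorem}

The Enestr\"om--Phragm\'en rule \cite{CMS} applies the same reweighting to
approval ballots and never eliminates anyone. It has the same complexity.

\begin{theorem}\label{thm:approval}
For the Enestr\"om--Phragm\'en rule, \Win{} belongs to $\PT^{\PosSLP}$ and is
\PosSLP-hard, even if every voter approves at most two candidates.
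\end{theorem}

Meek \cite{Meek} and Warren \cite{Warren} both define each round by a system of
equations, which in practice is solved approximately by iteration. Their
methods differ in one detail \cite{HW}. Under Meek's, an elected candidate
takes the same \emph{fraction} of every ballot that reaches her. Under
Warren's, she takes the same \emph{amount}, or whatever is left. A ballot of
value $w$ thus continues with value $(1-p)w$ in the first case and
$\max\{0,w-p\}$, a ReLU, in the second.

\begin{theorem}\label{thm:warren}
For Warren's method, the exact tallies of all rounds, and hence the winners,
can be computed in polynomial time.
\end{theorem}

Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method} & \textbf{Value passed on} & \textbf{Exact \Win}\\
\midrule
Gregory & $(1-q/T)\,w$ & equivalent to \PosSLP\\
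Enestr\"om--Phragm\'en & $\max\{0,1-q/T\}\,w$ & equivalent to \PosSLP\\
Meek & $(1-p)\,w$ & \PosSLP-hard\\
Warren & $\max\{0,w-p\}$ & in $\PT$\\
\bottomrule
\end{tabular}
\caption{Winner determination in the bit model. Lower bounds use many-one
reductions and upper bounds use Turing reductions.}
\label{tab:summary}
\end{table}

\subsection{Discussion}

\paragraph{Exact and statutory counts.}
Our hard elections are decided by doubly exponentially small margins. Very
small margins are unavoidable: by Theorem~\ref{thm:round}(i), polynomially many
digits suffice as soon as the margin is at least inverse exponential. The
results therefore cast no doubt on real elections. They show that a rule that
rounds cannot be treated as an efficient implementation of the exact rule, and
that no other efficient implementation exists unless $\PosSLP\in\PT$.

\paragraph{Variants of the rule.}
Versions of STV differ in how they treat several candidates who reach the quota
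together. In our Gregory counts at most one unelected candidate has a quota at
any time up to the deciding comparison, so these conventions do not matter.
Conventions about exhausted ballots do not matter in case (ii).

\paragraph{What remains open.}
For Meek's method we prove hardness only. A whole count can be described by an
existential sentence over the reals, but we do not know whether the problem is
in $\PT^{\PosSLP}$. Its equations can have singular solutions, which obstructs
a direct use of Newton's method.

\subsection{Related Work}

\paragraph{The complexity of STV.}
The strongest earlier lower bound we know for counting with fixed tie-breaking
is $\PT$-hardness \cite{Csar}. NP-hardness is known for manipulation \cite{BO}
and for deciding whether \emph{some} way of breaking ties elects a candidate
\cite{CRX}. These results hold already for one seat, where no surplus is
transferred. The recent PSPACE-completeness of Stable Voting \cite{Dickey}
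concerns a different rule. Exact fractional counts have been implemented and
formally verified \cite{Ghale}, and existence and uniqueness for Meek's
equations go back to \cite{HWW}. We have not seen the bit-model question posed
explicitly. Its answer is generally taken for granted.

\paragraph{Simulating circuits with one nonlinearity.}
The plan of our reduction, a fixed multiplication gadget together with a
rescaling of the circuit by powers of a small constant, comes from \cite{DM}.
So does the contrast with piecewise-linear maps. The gadget of \cite{DM} is
exact and requires a polynomial activation and weights of both signs, neither
of which an election offers. We use instead the approximate four-neuron product
of Lin, Tegmark and Rolnick \cite{LTR}. Controlling such approximations by
doubly exponentially small signals is a technique used by Miltzow and
Schmiermann \cite{MS}. Rescaled circuits also underlie \PosSLP-hardness for
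recursive Markov chains \cite{EY} and concurrent stochastic games \cite{AC}.
Adding a constant to all weights to make them nonnegative appears in
neuroscience \cite{PAE}, where inhibitory neurons cancel the resulting offset.
An election cannot cancel it. Our main new step is to show that it need not be
cancelled, because it only multiplies each layer by a positive scalar.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the rules. Section~\ref{sec:hard} derives
Theorem~\ref{thm:main} from two lemmas, and Section~\ref{sec:round} treats
rounding. The remaining proofs for these sections are in
Appendices~\ref{app:hard} and~\ref{app:round}. Appendices~\ref{app:approval}
and~\ref{app:warren} prove Theorems~\ref{thm:approval} and~\ref{thm:warren}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Bit model.}
Running time is measured on a Turing machine, with rationals written as pairs
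of binary integers. We write $[k]=\{1,\dots,k\}$. Scalar functions act on
vectors coordinatewise.

\paragraph{Elections.}
An election has $m$ candidates, $k\le m$ seats, a tie-breaking order, and $n$
ballots. A ballot is a strict ranking of a nonempty set of candidates. Each
candidate is \emph{hopeful}, \emph{elected} or \emph{eliminated}, and initially
all are hopeful. The count performs rounds as long as fewer than $k$ candidates
are elected and fewer than $m-k$ are eliminated. A round determines a quota $q$
and a tally for each hopeful. If the largest tally is at least $q$, a hopeful
with the largest tally is elected. Otherwise a hopeful with the smallest tally
is eliminated. If the count stops with seats unfilled, the remaining hopefuls
take them. The methods differ in how they define tallies and quota.

\paragraph{The Gregory method.}
The quota is a fixed polynomial-time computable rational $q=q(n,k)$ with
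$n/(k+1)\le q\le n/k+1$. Examples are the Droop quota
$\lfloor n/(k+1)\rfloor+1$, the exact Droop quota $n/(k+1)$, and the Hare quota
$n/k$. Every ballot has a value, initially $1$, and lies in the \emph{pile} of
its highest-ranked hopeful, if there is one. A tally is the total value of a
pile. When a candidate is elected with tally $T$, each value in her pile is
multiplied by
\[
\psi(T):=1-q/T .
\]
The margin of a round is the smaller of two numbers: the distance from the
largest tally to $q$, and the least distance from the tally of the selected
candidate to that of another hopeful. The margin of the count is the minimum
over its rounds. A count \emph{has no ties} if its margin is positive.

\paragraph{The methods of Meek and Warren.}
Let $E$ be the set of elected candidates. Each $c\in E$ has a parameter
$p_c\in[0,1]$. Hopefuls have $p_c=1$ and eliminated candidates have $p_c=0$.
Each ballot carries one unit of value down its list. If it reaches $c$ with
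value $w$, then $c$ takes $p_cw$ (Meek) or $\min\{p_c,w\}$ (Warren), and the
rest continues. Let $v_c(p)$ be the total taken by $c$, let $X(p)$ be the total
left at the ends of the ballots, and put $q(p)=(n-X(p))/(k+1)$. Call $p$
\emph{balanced} if $v_c(p)=q(p)$ for all $c\in E$. Each round uses the tallies
$v_c(p)$ and the quota $q(p)$ of a balanced vector. This is well defined by the
next lemma, which we prove in Appendix~\ref{app:warren} (compare \cite{HWW}).

\begin{lemma}\label{lem:balanced}
In every round of either method a balanced vector exists, and all balanced
vectors give the same quota and the same tallies.
\end{lemma}

\paragraph{The Enestr\"om--Phragm\'en rule.}
Here a ballot is a set of approved candidates, with initial value $1$, and $q$
is as in the Gregory method. The score of a candidate is the total value of the
ballots approving her. Each of $k$ rounds elects an unelected candidate of
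largest score $T$. The values of the ballots approving her are multiplied by
$\psi(T)$ if $T\ge q$, and by $0$ otherwise.

\paragraph{Straight-line programs.}
A straight-line program (SLP) defines integers $a_0=1,a_1,\dots,a_\ell$ by
instructions $a_i=a_j\circ a_h$, where $j,h<i$ and $\circ\in\{+,-,\times\}$.
By induction, $|a_i|\le2^{2^i}$.

\begin{problem}[\PosSLP]
Given an SLP, decide whether $a_\ell>0$.
\end{problem}

The following facts are used only for Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:known}
The sum-of-square-roots problem and identity testing for integer arithmetic
circuits belong to $\PT^{\PosSLP}$ \textnormal{\cite{ABKM}}. If the
constructive univariate radical conjecture, as stated in
\textnormal{\cite{BJ}}, holds and $\PosSLP\in\mathrm{BPP}$, then
$\mathrm{NP}\subseteq\mathrm{BPP}$ \textnormal{\cite{BJ}}.
\end{theorem}

\section{Computational Complexity of Fractional Transfers}\label{sec:hard}

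Suppose that $g$ is elected with tally $T$ while $h$ is hopeful. Each ballot
$g\succ h$ then adds $\psi(T)$ to the tally of $h$. So candidates act as
neurons, and numbers of ballots act as weights. Around any base tally $r>0$ the
activation has the same shape:
\begin{equation}\label{eq:shape}
\psi\bigl(r(1+u)\bigr)=\psi(r)+\frac qr\,\varphi(u),
\qquad\text{where }\varphi(u):=\frac{u}{1+u}.
\end{equation}
Numbers of ballots cannot be negative. We therefore add one constant to all
weights between two consecutive layers. This shifts every tally of the next
layer by the same amount, which depends on the computation and which we do not
control. By \eqref{eq:shape}, such a shift only rescales the layer. This
motivates the following model.

\begin{definition}\label{def:net}
A \emph{damped network} is a list of integer matrices $W_1,\dots,W_L$ of
compatible sizes, written in unary, where $W_1$ has two columns and $W_L$ has
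one row. For \emph{gains} $\gamma_0,\dots,\gamma_L\in(0,1/8]$, put
\[
u^{(0)}=\gamma_0\,(1,-1)^{\top},\qquad
u^{(j)}=\gamma_j\,W_j\,\varphi\bigl(u^{(j-1)}\bigr)\quad(j\in[L]).
\]
The \emph{output} is the number $u^{(L)}$.
\end{definition}

An election evaluates a damped network for \emph{some} gains.

\begin{lemma}\label{lem:election}
From a damped network one can construct in polynomial time an election with two
distinguished candidates $A$ and $B$. It has a \emph{short} version, with at
most two names per ballot, and a \emph{complete} version, with complete
rankings. For a Gregory count of either version, and for a Meek count of the
complete version, there are gains such that:
\begin{enumerate}
\item[(a)] if the output is positive, then $A$ wins and $B$ loses;
\item[(b)] if the output is negative, then $B$ wins and $A$ loses.
\end{enumerate}
In both cases the Gregory count of the short version has no ties.
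\end{lemma}

A suitable damped network finds the sign of an SLP for \emph{all} gains.

\begin{lemma}\label{lem:slp}
From an SLP one can construct in polynomial time a damped network whose output,
for every choice of gains, is positive if the SLP computes a positive integer
and is negative otherwise.
\end{lemma}

The network multiplies by means of two identities:
\begin{gather}
-\varphi(x)-\varphi(-x)=\frac{2x^2}{1-x^2},\label{eq:square}\\
\begin{aligned}
\Pi(x,y)&:=\varphi(x-y)+\varphi(y-x)-\varphi(x+y)-\varphi(-x-y)\\
&\phantom{:}=\frac{8xy}{\bigl(1-(x+y)^2\bigr)\bigl(1-(x-y)^2\bigr)}.
\end{aligned}\label{eq:product}
\end{gather}
The second follows by applying the first to $x+y$ and to $x-y$ and subtracting.
Repeated use of \eqref{eq:square} produces a doubly exponentially small
positive number. At that scale, \eqref{eq:product} is accurate enough for the
entire SLP. We make every layer homogeneous of degree two, up to this small
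error, so that the unknown gains collect into one positive factor.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Apply Lemma~\ref{lem:slp} and then Lemma~\ref{lem:election}. Candidate $A$ wins
if and only if the SLP computes a positive integer, which proves all the
hardness claims.

A Gregory count uses polynomially many arithmetic operations and comparisons,
and divides only by positive numbers. Represent each rational by two gates of a
growing SLP, one for a numerator and one for a positive denominator. An
operation adds $O(1)$ gates, and a comparison takes at most two \PosSLP{}
queries. Hence $\Win\in\PT^{\PosSLP}$. The corollary follows from
Theorem~\ref{thm:known}.
\end{proof}

\section{The Precision of Rounded Counts}\label{sec:round}

\begin{definition}
The \emph{$b$-digit count} is the Gregory count in which, whenever a candidate
is elected with tally $T$, each value $w$ in her pile is replaced by
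$10^{-b}\lfloor10^b\,w\,\psi(T)\rfloor$.
\end{definition}

The upper bound in Theorem~\ref{thm:round} holds because a transfer never
amplifies earlier errors.

\begin{lemma}\label{lem:stable}
The map $w\mapsto\psi(\sum_iw_i)\,w$ is $1$-Lipschitz in the $\ell_1$ norm on
the set $\{w\ge0:\sum_iw_i\ge q\}$.
\end{lemma}

\begin{proof}
The set is convex. With $T=\sum_iw_i$, the Jacobian is
$(1-q/T)I+(q/T^2)\,w\mathbf 1^{\top}$. Its entries are nonnegative and each of
its columns sums to $1$.
\end{proof}

For the lower bound we iterate \eqref{eq:square} until three candidates have
transfer values that are distinct but lie within an interval shorter than
$10^{-b}$. A rounded count cannot keep all three apart.

\appendix

\section{Deferred Proofs from Section~\ref{sec:hard}}\label{app:hard}

\subsection*{Proof of Lemma~\ref{lem:election}}

\paragraph{Padding the network.}
Add a \emph{reference} coordinate to each of the layers $0,\dots,L$. Extend
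$W_j$ to a matrix $\widehat W_j$ by adding a zero row, and then a column that
makes every row sum zero. Start from $\gamma_0(1,-1,0)^{\top}$. Since
$\varphi(0)=0$, all reference coordinates equal zero and the other coordinates
are unchanged.

The coordinates of layers $0,\dots,L-1$ are called \emph{gates}. Number them
$c_1,\dots,c_G$, layer by layer, so that $G\ge3$. The two coordinates of layer
$L$ are the \emph{finalists}: the output $A$ and the reference $B$. Let $M$ be
the least positive integer that bounds the absolute values of all entries of
the matrices $\widehat W_j$. Put
\[
k=4(G+1),\qquad Q=2MG+k+1,\qquad
\xi_1=1,\quad\xi_2=-1,\quad\xi_i=0\ \ (i\ge3).
\]

\paragraph{Construction of the election.}
There are $k$ seats. The candidates are the gates, the finalists,
\emph{triggers} $e_1,\dots,e_G$, and \emph{sinks} $d_1,\dots,d_k$. The short
version has the following ballots.
\begin{itemize}
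\item For $i\in[G]$, there are $4Q+i$ ballots $e_i\succ c_i$.
\item For $i\in[G]$, there are $8Q-i+\xi_i$ ballots that rank $c_i$ first. If
$c_i$ is in layer $j-1$, then for each $h$ in layer $j$ exactly
$M+\widehat W_j(h,c_i)$ of them read $c_i\succ h$. This accounts for at most
$2MG<Q$ ballots. The others name only $c_i$.
\item There are $6Q$ ballots $A\succ B$ and $6Q$ ballots $B\succ A$.
\item For $i\in[k]$, there are $7Q+2i-k-1$ ballots that name only $d_i$.
\end{itemize}
For the complete version, append to each ballot the sinks it does not yet name,
in order of index, and then all remaining candidates in any order. We call the
original part of a ballot its \emph{head}.

The number of ballots is $n=12QG+12Q+7Qk=10Qk$, so the construction takes
polynomial time. In a Meek count of the complete version nothing is left at the
end of a ballot, so $q=n/(k+1)$. Since $k\ge16$, all the counts under
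consideration satisfy
\begin{equation}\label{eq:quota}
9Q\le q\le11Q .
\end{equation}

\begin{claim}\label{clm:order}
Apart from rounds that elect a sink, the count begins as follows. For
$i=1,\dots,G$ in turn, it eliminates $e_i$ and then elects $c_i$. Next it
eliminates a finalist of smaller tally, and then it elects the other finalist.
The same holds for every $b$-digit count.
\end{claim}

\begin{proof}
Suppose that the count has followed this schedule so far and has not completed
it. The $12Q$ ballots that rank a finalist first lie, at full value, with
hopeful finalists. Each elected candidate has absorbed value at least $q$. By
\eqref{eq:quota}, $n-12Q<n-q\le kq$, so fewer than $k$ candidates are elected.
At most $G+1$ are eliminated, whereas $m-k=2G+2$. Thus the count continues.

No sink has been eliminated, so one of the $k$ sinks is still hopeful.
Consequently, candidates other than sinks receive value only through heads. A
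gate or finalist is second in at most $2MG$ heads that begin with a gate, and
all values lie in $[0,1]$. The tallies of the hopefuls are therefore as follows.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
trigger $e_i$ & exactly $4Q+i<5Q$\\
gate whose trigger is hopeful & in $[7Q,9Q)$\\
gate whose trigger is eliminated & at least $12Q-1>q$\\
finalist, while both are hopeful & in $[6Q,\,6Q+2MG]$\\
finalist, once the other is eliminated & at least $12Q>q$\\
sink & at least $7Q-k+1>6Q+2MG$\\
\bottomrule
\end{tabular}
\end{center}
If the next scheduled event is an election, then the scheduled candidate has a
quota, and any other hopeful with a quota is a sink. If it is an elimination,
then only sinks can have a quota. When none has, the smallest tally belongs to
the hopeful trigger of least index or, if no trigger is left, to a finalist. In
all cases the round either elects a sink or performs the next scheduled event.
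\end{proof}

\paragraph{The tallies evaluate the network.}
Let $T_g$ be the tally of gate $g$ when it is elected, and let
$\tau_g=\psi(T_g)$. The gates of layer $0$ have $T_{c_i}=12Q+\xi_i$. In a
Gregory count, a ballot with head $g\succ h$ has value $1$ until $g$ is elected
and then moves to $h$ with value $\tau_g$. Hence a gate $h$ in layer $j\ge1$
satisfies
\begin{equation}\label{eq:tally}
T_h=12Q+\sum_g\bigl(M+\widehat W_j(h,g)\bigr)\tau_g
=r_j+\sum_g\widehat W_j(h,g)\,\tau_g,
\end{equation}
where $g$ ranges over layer $j-1$ and $r_j:=12Q+M\sum_g\tau_g$.

The same formula holds in the Meek count. Fix a round of the schedule and a
balanced vector $p$. Value reaches a gate only through heads, that is, from its
own ballots, its trigger and the previous layer. By induction on the layer, the
value reaching an elected gate $g$ is $T_g$. Balance then forces $p_g=q/T_g$,
so $g$ passes on the fraction $\tau_g$.

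Put $r_0=12Q$, and define $r_L$ by the formula for $r_j$. Set
$u^{(0)}=(1,-1,0)^{\top}/r_0$ and
$u^{(j)}_h=r_j^{-1}\sum_g\widehat W_j(h,g)\tau_g$ for $j\in[L]$. Every gate $g$
in layer $j-1$ then has $T_g=r_{j-1}(1+u^{(j-1)}_g)$. Apply \eqref{eq:shape}.
The term $\psi(r_{j-1})$ cancels because the rows of $\widehat W_j$ sum to
zero, and we obtain
\begin{equation}\label{eq:recurrence}
u^{(j)}=\frac{q}{r_{j-1}r_j}\;\widehat W_j\,\varphi\bigl(u^{(j-1)}\bigr).
\end{equation}
This is the padded network with gains $\gamma_0=1/r_0$ and
$\gamma_j=q/(r_{j-1}r_j)$. These lie in $(0,1/8]$, since $r_j\ge12Q$ and
$0<q\le11Q$. After $c_G$ is elected, the tally of $A$ minus that of $B$ is
\[
\sum_g\widehat W_L(A,g)\,\tau_g=r_L\,u^{(L)}_A ,
\]
which has the sign of the output. Claim~\ref{clm:order} now gives (a) and (b).

\paragraph{Absence of ties.}
In the short version the sinks never receive a transfer, so their tallies
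remain distinct and below $8Q$. If the output is nonzero, the table shows that
every scheduled round has positive margin. After the schedule only sinks are
hopeful, so the later rounds have positive margin too. \qed

\subsection*{Proof of Lemma~\ref{lem:slp}}

Append two instructions that replace the result $a$ of the SLP by $2a-1$. Call
the new program $a_0,\dots,a_\ell$. Then $\ell\ge2$, and $a_\ell\ge1$ for
positive instances while $a_\ell\le-1$ for the others. Put $R=2^{2^\ell}$ and
$s=2\ell+1$. Note that $|a_i|\le R$ and $6R\le R^2$.

\paragraph{Construction of the network.}
We describe $L=s+\ell$ stages of the form
\[
y^{(0)}=\gamma_0,\qquad
y^{(t)}=\gamma_t\,V_t\,\varphi\bigl(U_t\,y^{(t-1)}\bigr),
\]
with integer matrices $U_t$ and $V_t$. For $t\le s$, take $U_t=(1,-1)^{\top}$
and $V_t=(-1,-1)$. For $i\in[\ell]$, stage $s+i$ maps $(y_0,\dots,y_{i-1})$ to
\[
\gamma_{s+i}\,\bigl(\Pi(y_0,y_0),\ \Pi(y_0,y_1),\ \dots,\
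\Pi(y_0,y_{i-1}),\ \pi_i\bigr),
\]
where $\pi_i=\Pi(y_j,y_h)$ if $a_i=a_j\times a_h$, and
$\pi_i=\Pi(y_0,y_j\pm y_h)$ if $a_i=a_j\pm a_h$. By the definition of $\Pi$,
this stage has the required form, with four rows of $U_{s+i}$ for each output
coordinate.

Let $U_{L+1}$ be the row that selects the last coordinate, and put
$W_t=U_{t+1}V_t$. These matrices have $O(\ell)$ rows and columns and entries of
absolute value at most $3$. The vectors $u^{(t)}=U_{t+1}y^{(t)}$ satisfy the
recurrence of Definition~\ref{def:net}. So the output of the damped network is
the last coordinate of $y^{(L)}$. Fix arbitrary gains.

\paragraph{The first $s$ stages.}
By \eqref{eq:square}, stage $t\le s$ maps $y\in(0,1/2]$ to
$2\gamma_ty^2/(1-y^2)\in(0,y^2]$. Since $2^{\ell+1}\ge\ell+5$, the number
$\delta:=y^{(s)}$ satisfies
\begin{equation}\label{eq:delta}
0<\delta\le2^{-2^s}\le R^{-(\ell+5)} .
\end{equation}

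\paragraph{The remaining stages.}
Define scales $z_0=\delta$ and $z_i=8\gamma_{s+i}z_{i-1}^2$. Then
$0<z_i\le\delta$. Put
\[
\tilde a^{(i)}=y^{(s+i)}/z_i,\qquad
\eta_i=\bigl\|\tilde a^{(i)}-(a_0,\dots,a_i)\bigr\|_\infty .
\]
We have $\eta_0=0$, and we prove $\eta_i<1$ by induction. Suppose that
$\eta_0,\dots,\eta_{i-1}<1$.

Each output coordinate of stage $s+i$ has the form
$\gamma_{s+i}\Pi(\lambda(y),\lambda'(y))$. Here $\lambda$ is a coordinate, and
$\lambda'$ is a coordinate or a sum or difference of two coordinates. Let
$\alpha,\beta$ be the values of $\lambda,\lambda'$ at $(a_0,\dots,a_{i-1})$,
and let $\tilde\alpha,\tilde\beta$ be their values at $\tilde a^{(i-1)}$.
Because $a_0=1$, the corresponding coordinate of $(a_0,\dots,a_i)$ is
$\alpha\beta$. By \eqref{eq:product}, that of $\tilde a^{(i)}$ is
$\theta\tilde\alpha\tilde\beta$, where
\[
\theta^{-1}=\bigl(1-z_{i-1}^2(\tilde\alpha+\tilde\beta)^2\bigr)
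\bigl(1-z_{i-1}^2(\tilde\alpha-\tilde\beta)^2\bigr).
\]
We have $|\tilde\alpha|\le2R$, $|\tilde\beta|\le4R$ and $|\beta|\le2R$. So
every argument of $\varphi$ in this stage has absolute value at most
$6R\delta\le1/2$, and the stage is well defined. Since $(1-x)^{-2}\le1+4x$ on
$[0,1/4]$, we get $1\le\theta\le1+4(6R\delta)^2$. Also
\[
|\tilde\alpha\tilde\beta-\alpha\beta|
\le|\tilde\alpha|\,|\tilde\beta-\beta|+|\beta|\,|\tilde\alpha-\alpha|
\le6R\,\eta_{i-1}.
\]
It follows that
\[
\eta_i\le6R\,\eta_{i-1}+8R^2\cdot4(6R\delta)^2
\le6R\,\eta_{i-1}+(6R)^4\delta^2 .
\]
Unrolling this recurrence and using \eqref{eq:delta} gives
\[
\eta_i\le(6R)^{i+4}\delta^2\le R^{2\ell+8}\,R^{-2\ell-10}<1,
\]
which completes the induction. The output is thus $z_\ell>0$ times a number at
distance less than $1$ from the nonzero integer $a_\ell$. It has the sign of
$a_\ell$. \qed

\section{Deferred Proofs from Section~\ref{sec:round}}\label{app:round}

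Throughout this appendix, $\varepsilon=10^{-b}$.

\begin{proof}[Proof of Theorem~\ref{thm:round}(i)]
We show by induction on the rounds that the two counts make the same decisions,
and that after $i$ elections their vectors of ballot values are at $\ell_1$
distance at most $in\varepsilon$. While the decisions agree, so do the piles.
The piles are disjoint, so a tally, or a difference of two tallies, changes by
at most $kn\varepsilon<\mu$ between the counts. Hence the next decision agrees.
An elimination changes no value. At an election the pile has total value at
least $q$ in both counts. By Lemma~\ref{lem:stable} the transfer does not
increase the distance, and truncation adds at most $n\varepsilon$.

To bound $\mu$, let $D$ be a common denominator of all values in the exact
count, starting with $D=1$. An elected candidate has tally $N/D$ for an integer
$0<N\le nD$, and $\psi(N/D)$ is an integer multiple of $1/(N\nu)$. After the
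transfer, $D'=DN\nu$ is a common denominator, and $n\nu D'\le(n\nu D)^2$. So
$n\nu D\le(n\nu)^{2^k}$ throughout. The tallies and the quota are integer
multiples of $1/(\nu D)$, which gives $\mu\ge(n\nu)^{-2^k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}(ii)]
Take $W_1=\dots=W_s=(1,-1)^{\top}(-1,-1)$, and let $W_{s+1}$ be either $(1,0)$
or $(0,-1)$. Form the short versions of the two elections in
Lemma~\ref{lem:election}. Name the finalists so that a tie between them
eliminates $A$. Both elections have $M=2$, $G=3(s+1)$, $k=12s+16$ and the same
$Q=O(s)$. By \eqref{eq:square}, $u^{(s)}=(y,-y)^{\top}$ with $0<y\le1/2$ for
all gains. Both outputs are therefore positive, so both exact counts have
positive margin and elect $A$.

Now consider the $b$-digit counts. They follow the schedule of
Claim~\ref{clm:order}, and \eqref{eq:tally} holds with truncated transfer
values. The gates have the same tallies in the two elections. In layer $j$
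these tallies have the form $r_j+x_j$, $r_j-x_j$ and $r_j$, and all are at
least $11Q$. Write $t_j^+$, $t_j^-$ and $t_j^0$ for the corresponding truncated
transfer values. Then
\[
x_0=1,\qquad x_{j+1}=2t_j^0-t_j^+-t_j^- .
\]
By \eqref{eq:quota} and $Q\ge10$, both $|\psi'|$ and $|\psi''|$ are at most
$1/100$ on $[11Q,\infty)$. Each truncation lowers a value by less than
$\varepsilon$, so
\[
|x_{j+1}|\le x_j^2/100+2\varepsilon .
\]
Using $(x+y)^2\le2x^2+2y^2$ and $\varepsilon\le1$, induction gives
$|x_j|\le10\cdot10^{-2^j}+3\varepsilon$. For $b\le2^s$ this yields
$|x_s|\le13\varepsilon$. Before truncation, the three transfer values of layer
$s$ lie in an interval of length at most $26\varepsilon/100$. After truncation
they take at most two distinct values, so $t_s^-<t_s^0<t_s^+$ is impossible.

The lead of $A$ over $B$ is $t_s^+-t_s^0$ in the first election and
$t_s^0-t_s^-$ in the second. One of these is not positive, and in that election
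the $b$-digit count eliminates $A$.
\end{proof}

\section{Approval Ballots}\label{app:approval}

\begin{proof}[Proof of Theorem~\ref{thm:approval}]
Membership in $\PT^{\PosSLP}$ follows as in Theorem~\ref{thm:main}. For
hardness, take the network of Lemma~\ref{lem:slp} and define $\widehat W_j$,
the gates, the finalists, $G$, $M$ and $\xi_i$ as in Appendix~\ref{app:hard}.
There are no triggers. Instead, scores decrease from layer to layer. Put
\[
Z=2MG+2,\qquad Q=LZ,\qquad S_j=12Q+(L-j)Z,\qquad k=5G+1 .
\]
A gate $c_i$ in layer $j$ \emph{owns} $S_j+\xi_i$ ballots. For each $h$ in
layer $j+1$, exactly $M+\widehat W_{j+1}(h,c_i)$ of them approve $\{c_i,h\}$.
The others approve only $c_i$. Each finalist has $6Q$ ballots that approve only
her. There are also $4G$ sinks, each with $7Q$ ballots that approve only that
sink. Then $n\le(41G+12)Q\le9Qk$, so $0<q\le11Q$.

Suppose that no candidate of a layer after $j$ has been elected. The ballots
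owned by an unelected gate of layer $j$ then still have value $1$, so its score
lies in $[S_j-1,S_j+2MG]$. These intervals are disjoint, decrease with $j$, and
lie above $12Q$. Sinks have score $7Q$, and finalists have score at most
$6Q+2MG<7Q$. So the rule elects the gates layer by layer, then the sinks, and
gives the last seat to the finalist of larger score. The order within a layer
is irrelevant, because no ballot approves two gates of one layer.

The scores of the gates at their election satisfy \eqref{eq:tally} with $12Q$
replaced by $S_j$. Taking $r_0=S_0$ and $r_j=S_j+M\sum_g\tau_g$, we obtain
\eqref{eq:recurrence} as before, with gains in $(0,1/8]$. The final lead of $A$
over $B$ is again a positive multiple of the output. By Lemma~\ref{lem:slp},
$A$ wins if and only if the SLP computes a positive integer.
\end{proof}

\section{Efficient Exact Counting for Warren's Method}\label{app:warren}

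For $c\in E$ put $F_c(p)=v_c(p)-q(p)$. Call $p$ \emph{feasible} if
$F_c(p)\ge0$ for all $c\in E$. Under both methods, the amount a candidate takes
from a ballot and the amount she passes on are nondecreasing in the arriving
value, and the amount passed on is nonincreasing in her parameter. This gives
the following property.
\begin{itemize}
\item[$(*)$] Lowering $p_c$ does not decrease $X$, nor $v_h$ for any $h\ne c$.
Hence it does not decrease $F_h$ for any $h\in E\setminus\{c\}$.
\end{itemize}
Suppose that $p$ is feasible and $F_c(p)>0$. Then $v_c(p)>0$, so $p_c>0$. By
continuity and $(*)$, we get a second property.
\begin{itemize}
\item[$(**)$] If $p$ is feasible but not balanced, then some $p_c$ with
$c\in E$ can be lowered by any sufficiently small amount without losing
feasibility.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
In the first round $E$ is empty and there is nothing to prove. Let $p$ be
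balanced in some round. If that round elects a candidate, then $p$ is feasible
for the next round. If it eliminates $c$, then by $(*)$ the vector obtained by
setting $p_c=0$ is feasible for the next round. So the feasible set is always
nonempty, and it is compact. By $(**)$, a feasible vector that minimizes
$\sum_cp_c$ is balanced.

Now let $p$ and $p'$ be balanced, and let $\bar p$ be their coordinatewise
maximum. For each $c\in E$, the vector $\bar p$ arises from $p$ or from $p'$ by
raising coordinates other than $c$. Thus $F_c(\bar p)\le0$ by $(*)$. Let $H$ be
the set of hopefuls and let $\rho=1-|E|/(k+1)>0$. Conservation of value gives
$\sum_{c\in E}F_c=\rho\,(n-X)-\sum_{h\in H}v_h$. Therefore
\[
0\ge\sum_{c\in E}\bigl(F_c(\bar p)-F_c(p)\bigr)
=\rho\bigl(X(p)-X(\bar p)\bigr)+\sum_{h\in H}\bigl(v_h(p)-v_h(\bar p)\bigr).
\]
Every term on the right is nonnegative by $(*)$, so all of them vanish. Hence
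$p$ and $\bar p$ give the same quota and tallies, and likewise $p'$ and
$\bar p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warren}]
We maintain a feasible rational vector $p$, starting from the all-ones vector.
Between rounds we update it as in the preceding proof. Within a round we lower
it until it is balanced, as follows.

\emph{One step.}
For a ballot $\beta$, let $\sigma_{\beta,i}(p)$ be the sum of the parameters of
its first $i$ candidates. The candidate in position $i$ takes
$\min\{1,\sigma_{\beta,i}\}-\min\{1,\sigma_{\beta,i-1}\}$. Let
$\Lambda(p)=\{(\beta,i):\sigma_{\beta,i}(p)>1\}$. Let $K$ be the polytope of
vectors $p'$ that agree with $p$ outside $E$ and satisfy
\[
0\le p'\le p,\qquad
\sigma_{\beta,i}(p')\ge1\quad\text{for all }(\beta,i)\in\Lambda(p).
\]
On $K$, the function $\min\{1,\sigma_{\beta,i}\}$ equals $1$ if
$(\beta,i)\in\Lambda(p)$ and equals $\sigma_{\beta,i}$ otherwise. So each $F_c$
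is affine on $K$. Minimizing $\sum_cp'_c$ over the feasible vectors in $K$ is
thus a linear program, whose domain is bounded and contains $p$. Compute an
optimal vertex $p'$ and replace $p$ by it.

\emph{Number of steps.}
We have $\Lambda(p')\subseteq\Lambda(p)$. If equality holds, then every
constraint $\sigma_{\beta,i}\ge1$ is slack at $p'$, so $(**)$ and optimality
imply that $p'$ is balanced. Each step therefore ends a round or shrinks
$\Lambda$. No parameter ever increases during the count, and
$|\Lambda|\le nm$. So there are at most $nm+m$ steps in total.

\emph{Bit-length.}
Multiply the constraints $F_c\ge0$ by $k+1$. Each program then has at most $m$
variables and an integer constraint matrix with entries of absolute value
$O(nm)$. Its right-hand sides are integers or coordinates of $p$. If $D$ is a
common denominator of $p$, then by Cramer's rule $D\Delta$ is one for $p'$,
where $\Delta\le(nm)^{O(m)}$ is the absolute value of a nonzero subdeterminant.
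Thus a step \emph{adds} $O(m\log(nm))$ bits to the common denominator. All the
programs have polynomial size and can be solved in polynomial time. By
Lemma~\ref{lem:balanced}, the balanced vectors found give the exact tallies and
quota of every round.
\end{proof}

\end{document}
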